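# Optimal Hardness of Learning Monotone Circuits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Every monotone function on $n$ bits can be learned in polynomial time with advantage $\Omega(\log n/\sqrt n)$ over the uniform distribution (O'Donnell and Wimmer 2013). This is optimal (Blum, Burch, and Langford 1998), but the functions that show it have superpolynomial circuit size. For polynomial-size monotone circuits, the best known bound from one-way functions is $n^{-1/2+\varepsilon}$ (Dachman-Soled et al. 2009).

We close this gap. If one-way functions exist, no polynomial-time algorithm learns monotone circuits of size $n^{1.01}$ with advantage $\omega(\log n/\sqrt n)$, even with membership queries. Under standard stronger assumptions, the same holds for monotone formulas and for constant-depth monotone circuits. Under subexponentially secure one-way functions, learning polynomial-size monotone circuits to error $\varepsilon$ takes time $2^{\Omega(\sqrt n/\varepsilon)}$, which is optimal up to a factor of $\log n$ in the exponent.

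Our proofs treat the terms of a very large DNF as the codewords of a code, so that finding the terms an input satisfies is a list-recovery problem. We construct codes for which small monotone circuits solve this problem, and we let a pseudorandom function decide which terms are present.

## 1 Introduction

Monotonicity is one of the most useful structural assumptions in learning theory. An arbitrary Boolean function cannot be predicted noticeably better than by guessing, but Kearns, Li, and Valiant [KLV94] observed that every monotone function can be weakly learned over the uniform distribution. Say that a hypothesis has *advantage* $\gamma$ if it agrees with the target on a $\frac12+\gamma$ fraction of $\{0,1\}^n$. The best advantage attainable in polynomial time is known:

**Theorem** ([BBL98, OW13]). *Monotone functions can be learned from uniform examples in polynomial time with advantage $\Omega(\log n/\sqrt n)$. No algorithm making polynomially many membership queries learns them with advantage $\omega(\log n/\sqrt n)$.*

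The lower bound uses random DNFs with more terms than the learner has queries. It therefore says nothing about targets with small circuits, which can be learned from polynomially many examples given unlimited time.

Dachman-Soled, Lee, Malkin, Servedio, Wan, and Wee [DLM+09] proved the first cryptographic lower bounds for such targets. They were unable to make the DNFs of [BBL98] pseudorandom, and they obtained weaker bounds by other means. Their work leaves open whether having a small monotone circuit makes a monotone function any easier to weakly learn. We show that it does not.

> **Theorem 1** (see Theorem 7 for formal statement). *If one-way functions exist, then for every $\delta>0$, no polynomial-time membership-query algorithm learns monotone circuits of size $n^{1+\delta}$ with advantage $\omega(\log n/\sqrt n)$. If there are pseudorandom functions in $\mathsf{NC}^1$, the same holds for monotone formulas. If these are subexponentially secure, it holds for monotone circuits of constant depth.*

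**Comparison with Earlier Bounds.** By [OW13], all three bounds are optimal. The table compares them with [DLM+09], using the hardness of factoring Blum integers to obtain pseudorandom functions in $\mathsf{NC}^1$.

| Class | Advantage bound in [DLM+09] | Our assumption for $O(\log n/\sqrt n)$ |
|---|---|---|
| Monotone circuits | $n^{-1/2+\varepsilon}$ from one-way functions; $\mathrm{polylog}(n)/\sqrt n$ from subexponential ones | One-way functions |
| Monotone formulas | $\mathrm{polylog}(n)/\sqrt n$ from subexponential hardness of factoring | Polynomial hardness of factoring |
| Constant depth | $o(1)$ from subexponential hardness of factoring | Subexponential hardness of factoring |

The constant-depth circuits of [DLM+09] have subpolynomial size and may use negations. Ours have nearly linear size and use none.

**The Hidden Constant.** Against time $n^c$, our bound on the advantage is $30c\log n/\sqrt n$. The information-theoretic bound of [BBL98] also grows linearly with $c$. Our bounds on size and depth do not depend on $c$.

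**The Need for an Assumption.** If $\mathsf P=\mathsf{NP}$, small circuits can be learned by finding one that is consistent with a sample. Moreover, hardness of learning for an efficiently samplable distribution over targets, which is what we prove, is known to yield one-way functions [IL90, BFKL93].

### 1.1 Beyond Polynomial Time

Bshouty and Tamon [BT96] learn every monotone function to error $\varepsilon$ in time $n^{O(\sqrt n/\varepsilon)}$. For unrestricted monotone functions, $2^{\Omega(\sqrt n/\varepsilon)}$ queries are necessary [BCO+15], and $T\ge n$ queries give advantage only $O(\log T/\sqrt n)$ [BBL98]. We prove both lower bounds for monotone circuits of one fixed polynomial size, with time in place of queries.

> **Theorem 2** (see Theorem 8 for formal statement). *Suppose subexponentially secure one-way functions exist. For monotone circuits of some fixed polynomial size, time $T\ge n$ gives advantage only $O(\log T/\sqrt n)$. Reaching error $\varepsilon$ takes time $2^{\Omega(\sqrt n/\varepsilon)}$ for all $1/\sqrt n\le\varepsilon\le\varepsilon_0$, where $\varepsilon_0>0$ is a constant.*

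In particular, the exponent of the Bshouty–Tamon algorithm cannot be improved by more than a logarithmic factor, even if the target is promised to have a small monotone circuit.

### 1.2 Other Related Work

**Other Lower Bounds for Monotone Classes.** Feldman, Lee, and Servedio [FLS11] prove unconditional statistical-query lower bounds for shallow monotone formulas. Cavalar, de Rezende, Gray, and Santhanam [CRGS26] study the hardness of learning monotone circuits under worst-case assumptions. Our assumptions are cryptographic, and our bounds hold over the uniform distribution for arbitrary hypotheses.

**Huge Random Objects.** Goldreich, Goldwasser, and Nussboim [GGN10] study efficient imitations of large random objects that retain a prescribed property. The obstacle to imitating the DNFs of [BBL98] is related in [DLM+09] to an open problem from that work. We avoid it by using different distributions over DNFs that are equally hard to learn.

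**Techniques We Use.** Random monotone DNFs go back to Talagrand [Tal96], and our analysis of a truly random target follows the deferred-decisions argument of [BBL98]. We remove negations with standard double-rail logic [Gol77], which plays the role that slice functions [Ber82] play in [DLM+09]. Our first construction isolates terms as in color-coding [AYZ95]. Our second decodes a random tree code level by level, as in sequential decoding [Woz57].

## 2 Technical Overview

**The standard approach.** The hard functions of [DLM+09] are compositions. The inner function is pseudorandom on the middle layer of a small cube. The outer function is monotone and noise sensitive, and it amplifies this mild hardness as in [O'D04].

There is an informal reason to expect a loss. A monotone function with large total influence tends to correlate with majority, so an optimal construction should have total influence $O(\log n)$. Total influence multiplies when balanced functions are composed, and the outer function already uses up this budget.

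**Our approach.** We use a single DNF of width $w$, where $w$ is proportional to the logarithm of the learner's running time. We fix a public family of more than $2^w$ candidate terms and secretly mark a small fraction of them. The target accepts an input if it satisfies a marked term.

A fresh input typically satisfies only candidates that the learner has never encountered. The learner can then do no better than to count them, and it gains little if this count is well concentrated.

### 2.1 Hardness from List Recovery

The candidates are too numerous to write down, so each has a short *address* $a$, and a pseudorandom function $F$ marks the addresses. To evaluate the target on $x$, we need the list $L(x)$ of addresses whose terms $x$ satisfies. If we regard a term as a codeword of length $w$ over the alphabet $[n]$, this is list recovery: find all codewords whose symbols lie in $\{i:x_i=1\}$.

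Some inputs have enormous lists. We therefore allow the recovery procedure to declare an *overflow*, provided that overflow is a monotone function of $x$. The target accepts all overflowing inputs.

**Theorem 3** (see Theorem 4 for formal statement). *Suppose a family of width-$w$ terms has an efficient list-recovery procedure with lists of size at most $\ell$, and its terms are marked pseudorandomly at a suitable rate. Then the advantage of a time-$T$ learner is at most roughly*

$$\frac{\sqrt{\operatorname{Var}|L(x)|}}{\mathbb E|L(x)|}+\Pr[\text{overflow}]+T\ell\,2^{-\Omega(w)}.$$

In both of our constructions, the resulting bound is $O(w/\sqrt n)$.

### 2.2 List Recovery without Negations

A monotone circuit can carry an address on two wires per bit, one for each value. It can then apply any efficient function to that address, including $F$. The difficulty is that a list has many addresses, and two addresses placed on the same wires corrupt each other.

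We hash the addresses into separate slots. A collision turns on both wires of some bit, so a monotone circuit can detect it and declare an overflow. This also protects the key, because the behavior of the circuit for $F$ on corrupted inputs never affects the output.

**Proof of Theorem 1.** We split the variables into small blocks. Within a block, a candidate is a conjunction of $\sqrt w$ terms of width $\sqrt w$, each taken from a short explicit list. The lists are searched in parallel, so the circuit is only a constant number of layers deeper than $F$.

**Proof of Theorem 2.** For large $w$, the candidates are the root-to-leaf paths in a forest of binary trees whose nodes are labeled by variables. On a balanced input, each surviving node has one surviving child on average. The number of survivors therefore stays polynomial, and the circuit keeps them in one hash table per level.

## 3 Preliminaries

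**Notation and naming conventions.** Logarithms are base 2, $|x|$ is the Hamming weight of $x$, and $(z)_+=\max\{z,0\}$. Random inputs are uniform. Throughout, $n$ is sufficiently large.

Circuits have unbounded fan-in AND and OR gates applied to literals and constants, and their size is their number of wires. Any circuit with NOT gates can be put in this form with a constant-factor increase in size. A circuit is *monotone* if it has no negated literals, and it is a *formula* if every gate has fan-out at most one.

We use the following standard depth reduction: for every $\eta>0$ there is a $D$ such that every formula of size $m$ has a circuit of depth $D$ and size $2^{O(m^\eta)}$. To see this, balance the formula to fan-in two and depth $O(\log m)$, cut it into layers of depth $\eta\log m$, and write each piece as a DNF.

**Learning.** A *time-$T$ predictor* makes membership queries to a target $f$, then receives a uniform $x$ and guesses $f(x)$ without further queries. Its total running time is at most $T$. Its *error* on a distribution over targets is the probability of a wrong guess, and its *advantage* is $\frac12$ minus its error.

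Lower bounds for predictors apply to learners, whose running time we take to include evaluating the hypothesis. Indeed, suppose a learner reaches error $\varepsilon$ with probability $\frac23$ on every target. Repeating it and validating the hypotheses gives a predictor with error $\varepsilon+O(1/n)$, at a $\mathrm{poly}(n)$ factor in time.

**Pseudorandom functions.** A *pseudorandom function* (PRF) is a family $G_k:\{0,1\}^\kappa\to\{0,1\}$ for which sampling the key $k$ and evaluating $G_k$ take time $\mathrm{poly}(\kappa)$. It is *$S$-secure* if no oracle circuit of size $S(\kappa)$ distinguishes $G_k$ from a random function with advantage more than $1/S(\kappa)$, for all large $\kappa$. We call it:

- *polynomially secure* if it is $S$-secure for every polynomial $S$;
- *subexponentially secure* if it is $2^{\kappa^\alpha}$-secure for some $\alpha\in(0,1)$;
- *in $\mathsf{NC}^1$* if every $G_k$ has a formula of size $\mathrm{poly}(\kappa)$.

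One-way functions that are polynomially or subexponentially secure against circuits yield PRFs of the same kind [GGM86, HILL99]. The corresponding hardness of factoring Blum integers yields such PRFs in $\mathsf{NC}^1$ [NR04].

**Double-rail encodings.** For $A\subseteq\{0,1\}^b$, let $\mathrm{rails}(A)$ be the vector $u\in\{0,1\}^{[b]\times\{0,1\}}$ in which $u_{r,z}=1$ if and only if some $a\in A$ has $a_r=z$. Define

$$\mathrm{Some}(u)=u_{1,0}\vee u_{1,1},\qquad \mathrm{Two}(u)=\bigvee_{r\in[b]}(u_{r,0}\wedge u_{r,1}).$$

On $u=\mathrm{rails}(A)$, these monotone formulas test whether $|A|\ge1$ and whether $|A|\ge2$, respectively.

For a circuit $F$ on $b$ inputs, let $F^+$ be the monotone circuit obtained by replacing each literal $a_r$ by $u_{r,1}$ and each literal $\neg a_r$ by $u_{r,0}$. Then $F^+(\mathrm{rails}(\{a\}))=F(a)$. Writing $\widehat F=\mathrm{Some}\wedge F^+$, we have

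$$\widehat F(\mathrm{rails}(A))=\bigvee_{a\in A}F(a)\qquad\text{whenever }|A|\le1.\tag{1}$$

**List-recovery schemes.** The next two definitions state what we need from a family of terms.

**Definition 1** (Scheme). A *scheme* with address length $b$ and list size $\ell$ consists of a set $\mathcal A\subseteq\{0,1\}^b$ and a random choice of:

- a set $V_a\subseteq[n]$ for each $a\in\mathcal A$;
- a monotone function $\mathrm{Ov}:\{0,1\}^n\to\{0,1\}$.

Let $L(x)=\{a\in\mathcal A: x_i=1\text{ for all }i\in V_a\}$ and $Z(x)=|L(x)|$. We require that $Z(x)\le\ell$ whenever $\mathrm{Ov}(x)=0$.

We also require two algorithms whose running times are bounded by a fixed polynomial in $n$. The first samples a description of the random choice. The second, given this description and $x$, computes $\mathrm{Ov}(x)$ and outputs $L(x)$ if $\mathrm{Ov}(x)=0$.

For $F:\{0,1\}^b\to\{0,1\}$, the *target* of the scheme is the monotone function

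$$f_F(x)=\mathrm{Ov}(x)\vee\bigvee_{a\in L(x)}F(a).$$

**Definition 2** (Score). Fix $\mu\ge1$ and $w\ge1$. An input $x$ is *clean* if $\mathrm{Ov}(x)=0$ and $|V_a|\ge w/2$ for every $a\in L(x)$. The *$(\mu,w)$-score* of the scheme is

$$\mathbb E\Big[\mathbf 1[x\text{ is clean}]\cdot\Big(\tfrac12-\Big|\tfrac{Z(x)}{\mu}-1\Big|\Big)_+\Big],$$

where the expectation is over the scheme and $x$.

The quantity inside this expectation is nonnegative, and it is always at least

$$\tfrac12-\big|Z(x)/\mu-1\big|-\mathbf 1[x\text{ is not clean}].\tag{2}$$

## 4 Proof of Theorem 3

We show that the score of a scheme is, up to small terms, a lower bound on the error of every efficient predictor.

**Theorem 4** (formal statement of Theorem 3). *There is a constant $C$ for which the following holds. Consider a scheme with address length $b$, list size $\ell\le n^8$, and $(\mu,w)$-score $\sigma$. Let $G$ be an $S$-secure PRF, and suppose that $\kappa\ge\max\{2b,\log^2n\}$ and $S(\kappa)\ge(Tn\kappa)^C$.*

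*Then there are functions $F_k:\{0,1\}^b\to\{0,1\}$, each a formula of size $O(\log n)$ applied to restrictions of $G_k$, such that every time-$T$ predictor has error at least*

$$\sigma-T\ell\,2^{-w/2}-2/n$$

*on $f_{F_k}$, where the scheme and the key $k$ are drawn independently.*

*Proof.* Let $v=\lceil9\log n\rceil$, and let $q\in[0,1]$ be a multiple of $2^{-v}$ within $2^{-v}$ of $1-2^{-1/\mu}$. Read the bits $G_k(a,1),\dots,G_k(a,v)$ as an integer, where the inputs are padded with zeros to length $\kappa$. Set $F_k(a)=1$ if this integer is less than $q2^v$. Comparison with a constant has a formula of size $O(v)$, so $F_k$ has the stated form.

First suppose that $G_k$ is replaced by a truly random function. The resulting values $F(a)$ are independent, and each equals 1 with probability $q$.

Fix the scheme and the predictor's coins. When the predictor queries a point $y$ with $\mathrm{Ov}(y)=0$, reveal $F$ on all of $L(y)$. This determines the answer. When $\mathrm{Ov}(y)=1$, the answer is 1 and we reveal nothing. Let $W$ be the set of revealed addresses, so that $|W|\le T\ell$.

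Condition on everything revealed. The predictor's guess is now a fixed function of the test point, and the values of $F$ outside $W$ are still independent with bias $q$.

Consider a clean $x$ with $L(x)\cap W=\emptyset$. Then $f_F(x)=0$ with probability $(1-q)^{Z(x)}$. Since $Z(x)\le\ell$, this probability is within $\ell2^{-v}\le1/n$ of $2^{-Z(x)/\mu}$. For every $z\ge0$,

$$\min\{2^{-z},1-2^{-z}\}=\tfrac12-\big|2^{-z}-\tfrac12\big|\ge\big(\tfrac12-|z-1|\big)_+.$$

Thus either guess at $x$ is wrong with probability at least $(\frac12-|Z(x)/\mu-1|)_+-1/n$.

If $x$ is clean and $L(x)$ meets $W$, then $a\in L(x)$ for some $a\in W$ with $|V_a|\ge w/2$. The test point is independent of $W$, so this has probability at most $T\ell2^{-w/2}$. Averaging, the error for a truly random function is at least

$$\sigma-T\ell2^{-w/2}-1/n.$$

Finally, consider the distinguisher that samples the scheme, runs the predictor, and accepts if the guess is wrong. It evaluates the target at most $T+1$ times. Each evaluation uses the recovery algorithm and at most $\ell v$ oracle calls. For a suitable $C$, the distinguisher has size at most $(Tn\kappa)^C$. Replacing the random function by $G_k$ therefore changes the error by at most $1/S(\kappa)\le1/n$. ∎

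## 5 Proofs of Theorems 1 and 2

We apply Theorem 4 to the following two schemes, which are constructed in Section 6.

**Theorem 5** (Product scheme). *Let $w$ be a perfect square with $4\le w\le\log^{3/2}n$. There is a scheme with address length $O(\log^{3/2}n)$ and list size $n^2$ such that:*

1. *For some $\mu\ge1$, its $(\mu,w)$-score is at least $\frac12-3w/\sqrt n-1/n$.*
2. *If $F$ has a circuit of size $m\ge1$ and depth $D$, then $f_F$ has a monotone circuit of size $n^{1+o(1)}m$ and depth $D+O(1)$. If the first circuit is a formula, so is the second.*

**Theorem 6** (Tree scheme). *Let $n$ be a power of two and let $w$ be an integer with $10\log n\le w\le n/16$. There is a scheme with address length at most $n$ and list size $n^8$ such that:*

1. *Its $(n^3,w)$-score is at least*
$$\mathbb E_x\Big[\Big(\tfrac12-2w\Big|\tfrac{2|x|}{n}-1\Big|\Big)_+\Big]-\frac3n.$$
2. *If $F$ has a circuit of size $m\ge1$, then $f_F$ has a monotone circuit of size $n^{O(1)}m$, where the exponent is an absolute constant.*

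The product scheme gives our bounds for polynomial time.

**Theorem 7** (formal statement of Theorem 1). *Suppose a polynomially secure PRF $G$ exists, and fix $\delta>0$ and $c\ge1$. For all large $n$, there is a distribution over monotone circuits of size $n^{1+\delta}$ on which every time-$n^c$ predictor has advantage at most $30c\log n/\sqrt n$.*

*If $G$ is in $\mathsf{NC}^1$, the circuits can be taken to be formulas. If $G$ is in $\mathsf{NC}^1$ and subexponentially secure, they can be taken to have a constant depth that depends only on $G$.*

*Proof.* Let $T=n^c$, and let $w$ be the smallest perfect square that is at least $2(c+3)\log n$. For large $n$,

$$w\le9c\log n\le\log^{3/2}n\qquad\text{and}\qquad Tn^22^{-w/2}\le1/n.$$

Use the scheme of Theorem 5. For any $\kappa$ that meets the conditions of Theorem 4, the advantage is at most

$$\frac{3w}{\sqrt n}+\frac4n\le\frac{30c\log n}{\sqrt n}.$$

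It remains to choose $\kappa$.

For the first two claims, take $\kappa=\lceil n^{\delta'}\rceil$. Choose the constant $\delta'>0$ small enough that $F_k$ has a circuit, or respectively a formula, of size at most $n^{\delta/2}$. The security condition holds because $(Tn\kappa)^C$ is polynomial in $\kappa$. By Theorem 5, the target has a monotone circuit or formula of size $n^{1+\delta/2+o(1)}\le n^{1+\delta}$.

For the last claim, let $G$ be $2^{\kappa^\alpha}$-secure and take $\kappa=\lceil\log^{2/\alpha}n\rceil$. Then $S(\kappa)\ge2^{\log^2n}\ge(Tn\kappa)^C$. The function $F_k$ has a formula of size $\log^Kn$, where $K$ depends only on $G$. Depth reduction with $\eta=1/(2K)$ gives it a circuit of size $2^{O(\sqrt{\log n})}$ whose depth depends only on $G$. Theorem 5 then gives a monotone circuit of size $n^{1+o(1)}$ with $O(1)$ further layers. ∎

The tree scheme gives our bounds for all running times.

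**Theorem 8** (formal statement of Theorem 2). *Suppose a subexponentially secure PRF exists. There are constants $K$ and $c_0>0$ such that, for all large $n$ and all $n\le T\le2^{n/700}$, there is a distribution over monotone circuits of size $n^K$ on which every time-$T$ predictor has error at least*

$$\max\Big\{\frac12-\frac{60\log T}{\sqrt n},\ \ c_0\cdot\min\Big\{1,\frac{\sqrt n}{\log T}\Big\}\Big\}.$$

*Proof.* Let $n_0$ be the power of two in $(n/2,n]$, and let $w=\lceil2\log(Tn^9)\rceil$. Then

$$10\log n_0\le w\le21\log T\le n_0/16\qquad\text{and}\qquad Tn^82^{-w/2}\le1/n.$$

Use the scheme of Theorem 6 on the first $n_0$ variables, ignoring the others. If the PRF is $2^{\kappa^\alpha}$-secure, take $\kappa=\lceil n^{2/\alpha}\rceil$, so that $S(\kappa)\ge2^{n^2}\ge(Tn\kappa)^C$. The targets have monotone circuits of size $n^K$, where $K$ does not depend on $T$.

Let $X$ be the weight of a uniform string of length $n_0$. By Theorems 4 and 6, the error is at least

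$$\mathbb E\Big[\Big(\tfrac12-2w\Big|\tfrac{2X}{n_0}-1\Big|\Big)_+\Big]-\frac9n.\tag{3}$$

Since $\mathbb E|2X/n_0-1|\le1/\sqrt{n_0}$, this is at least $\frac12-42\sqrt2\,\log T/\sqrt n-9/n$. The first bound follows.

For the second bound, the quantity inside the expectation in (3) is at least $\frac14$ whenever $|X-n_0/2|\le n_0/(16w)$. The variable $X$ takes each integer value within $\sqrt{n_0}$ of $n_0/2$ with probability $\Omega(1/\sqrt{n_0})$. The expectation is therefore $\Omega(\min\{1,\sqrt n/w\})$. This is $\Omega(1/\sqrt n)$, so it dominates the term $9/n$. ∎

To deduce the last claim of Theorem 2, suppose a predictor reaches error $\varepsilon\le c_0/2$ in time $T\ge n$. Then either $\log T\ge c_0\sqrt n/\varepsilon$ or $\log T>n/700$. When $\varepsilon\ge1/\sqrt n$, both cases give $\log T=\Omega(\sqrt n/\varepsilon)$.

## 6 Two Monotone List-Recovery Schemes

### 6.1 The Product Scheme

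Write $w=h^2$. Let $s$ be the smallest power of two that is at least $\log^5n$, and let $P$ be the smallest power of two that is at least $h(18s)^2$. Set

$$B=\lfloor n/(ws)\rfloor,\qquad M=s2^h,\qquad R=\lceil3\log n\rceil,\qquad \mu=Bs^h.$$

Since $h\le\log^{3/4}n$ and $P=\mathrm{polylog}(n)$, both $M$ and $P^h$ are $n^{o(1)}$. All random choices below are independent.

> 1. Form $B$ disjoint *blocks* of $ws$ variables. Split each block into $h$ *pieces*, and each piece into $h$ *groups* of $s$ variables.
> 2. For each piece, draw $M$ *short terms*, indexed by $\{0,1\}^{\log M}$. A short term is the AND of one uniformly random variable from each group of the piece.
> 3. An address $a=(\beta,a_1,\dots,a_h)$ names a block $\beta$ and one short term from each of its pieces. The set $V_a$ consists of the $w$ variables in these short terms.
> 4. For each block, draw $R$ *colorings*. Each assigns a uniformly random color in $[P]$ to every short term of the block. A coloring *fails* on $x$ if $x$ satisfies two short terms in the same piece that have different indices and the same color.
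> 5. Set $\mathrm{Ov}(x)=1$ if, for some block, all $R$ colorings fail on $x$.

The function $\mathrm{Ov}$ is monotone, and addresses have length $O(\log n+h\log M)=O(\log^{3/2}n)$.

If $\mathrm{Ov}(x)=0$, then $x$ satisfies at most $P$ short terms in each piece, so $Z(x)\le BP^h\le n^2$. We can compute $\mathrm{Ov}(x)$ and $L(x)$ by evaluating every short term. This is therefore a scheme in the sense of Definition 1.

Theorem 5 follows from three lemmas. In the first two, probabilities are over both the scheme and $x$.

**Lemma 9.** $\mathbb E|Z(x)/\mu-1|\le3w/\sqrt n$.

**Lemma 10.** $\Pr[\mathrm{Ov}(x)=1]\le1/n$.

**Lemma 11.** *For every outcome of the scheme, part 2 of Theorem 5 holds.*

Every $V_a$ has size $w$, so $x$ is clean exactly when $\mathrm{Ov}(x)=0$. Lemmas 9 and 10 together with (2) therefore give part 1.

*Proof of Lemma 9.* Let $N_{\beta,i}$ be the number of short terms in piece $i$ of block $\beta$ that $x$ satisfies. Then

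$$Z(x)=\sum_{\beta=1}^B\prod_{i=1}^hN_{\beta,i}.$$

The $N_{\beta,i}$ depend on disjoint sets of variables and on independent terms, so they are independent and identically distributed. Let $N$ be one of them. Its mean is $M2^{-h}=s$.

In each group, two independently drawn short terms pick the same variable with probability $1/s$. Both of their variables in that group are therefore 1 with probability $\frac14(1+\frac1s)$. It follows that

$$\frac{\mathbb E N^2}{s^2}\le\frac1s+\Big(1+\frac1s\Big)^h\le\Big(1+\frac1s\Big)^{h+1}.$$

Hence $\prod_i(N_{\beta,i}/s)$ has mean 1 and second moment at most

$$(1+1/s)^{h(h+1)}\le e^{2w/s}\le1+4w/s.$$

The variable $Z(x)/\mu$ is the average of $B\ge n/(2ws)$ independent such products. It has mean 1 and variance at most $4w/(sB)\le8w^2/n$. The lemma follows by Cauchy–Schwarz. ∎

*Proof of Lemma 10.* By Hoeffding's inequality, the fraction of ones in a given group exceeds $\frac12(1+\frac1h)$ with probability at most $e^{-s/(2w)}$. Fix an $x$ for which this happens in no group.

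Over the choice of short terms, each $N_{\beta,i}$ is now binomial with mean at most $s(1+1/h)^h\le3s$. By the Chernoff bound, it exceeds $18s$ with probability at most $2^{-18s}$. Fix short terms for which no $N_{\beta,i}$ exceeds $18s$.

Each coloring now fails with probability at most $h(18s)^2/(2P)\le\frac12$, independently of the others. There are at most $n$ groups, $n$ pieces, and $n$ blocks, so

$$\Pr[\mathrm{Ov}(x)=1]\le n\big(e^{-s/(2w)}+2^{-18s}+2^{-R}\big)\le1/n.\qquad∎$$

*Proof of Lemma 11.* Fix a block $\beta$ and one of its colorings $r\in[R]$. Let $A_{i,j}$ be the set of indices of the short terms in piece $i$ that have color $j$ and are satisfied by $x$. Let $U_{i,j}=\mathrm{rails}(A_{i,j})$. Each coordinate of $U_{i,j}$ is an OR of at most $M$ short terms, so it is a monotone DNF in $x$ of size $n^{o(1)}$. Define

$$\begin{aligned}C_{\beta,r}={}&\bigvee_{i\in[h],\,j\in[P]}\mathrm{Two}(U_{i,j})\\&\vee\bigvee_{j_1,\dots,j_h\in[P]}\Big(F^+\big(\mathrm{rails}(\{\beta\}),U_{1,j_1},\dots,U_{h,j_h}\big)\wedge\bigwedge_{i=1}^h\mathrm{Some}(U_{i,j_i})\Big).\end{aligned}$$

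If the coloring fails on $x$, the first line equals 1.

Otherwise, the first line equals 0 and every $A_{i,j}$ has at most one element. The tuples $(j_1,\dots,j_h)$ for which all $A_{i,j_i}$ are nonempty then correspond bijectively to the addresses of $L(x)$ in block $\beta$. On such a tuple, $F^+$ receives the encoding of the corresponding address $a$ and returns $F(a)$. So $C_{\beta,r}$ equals the OR of $F(a)$ over these addresses.

Now consider the monotone circuit

$$\bigvee_{\beta\in[B]}\ \bigwedge_{r\in[R]}C_{\beta,r}.$$

If all colorings of some block fail, it outputs 1. If not, it outputs $\bigvee_{a\in L(x)}F(a)$. It therefore computes $f_F$ on every input.

Use a fresh copy of the relevant DNF at each occurrence of a coordinate of some $U_{i,j}$. The resulting size is at most $BR\cdot P^h\cdot m\cdot n^{o(1)}=n^{1+o(1)}m$, and the depth is $D+O(1)$. The circuit is a formula whenever $F$ is. ∎

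### 6.2 The Tree Scheme

Set $\mu=n^3$ and $P=n^8$. For $0\le d\le w$, a *node at level $d$* is a string of length $3\log n+d$. The children of a node $a$ are $a0$ and $a1$, and $a|_d$ denotes its ancestor at level $d$, which may be $a$ itself. The nodes form $\mu$ complete binary trees of depth $w$.

> 1. For $1\le d\le w$, draw a map $\varphi_d$ from the nodes at level $d$ to $[n]$. For $0\le d\le w$, draw a map $\psi_d$ from the nodes at level $d$ to $[P]$. These are independent, uniformly random affine maps over $\mathbb F_2$, so the values of each are uniform and pairwise independent.
> 2. The addresses are the nodes at level $w$, and $V_a=\{\varphi_d(a|_d):1\le d\le w\}$.
> 3. A node $a$ at level $d$ *survives* on $x$ if $x_{\varphi_t(a|_t)}=1$ for all $1\le t\le d$. In particular, all roots survive.
> 4. Level $d$ has a *collision* if two distinct survivors at that level have the same value of $\psi_d$. Set $\mathrm{Ov}(x)=1$ if some level has a collision.

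The function $\mathrm{Ov}$ is monotone, and $L(x)$ is the set of survivors at level $w$.

A level with no collision has at most $P$ survivors. We can therefore list the survivors level by level in polynomial time, stopping at the first collision. So this is a scheme with list size $P$ and address length $3\log n+w\le n$.

Write $\theta=\theta(x)=2|x|/n$, and call $x$ *central* if $|\theta-1|\le1/w$. In the next two lemmas $x$ is fixed, and probabilities are over the scheme.

**Lemma 12.** *If $x$ is central, then $\mathbb E|Z(x)/\mu-1|\le2w|\theta-1|+1/n$ and $\Pr[\mathrm{Ov}(x)=1]\le1/n$.*

**Lemma 13.** *If $x$ is central, then with probability at least $1-1/n$, every $a\in L(x)$ has $|V_a|\ge w/2$.*

**Lemma 14.** *For every outcome of the scheme, part 2 of Theorem 6 holds.*

These lemmas imply Theorem 6. By (2) and Lemmas 12 and 13, the score conditioned on a central $x$ is at least $\frac12-2w|\theta-1|-3/n$. It is also nonnegative, so it is at least

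$$\big(\tfrac12-2w|\theta-1|\big)_+-3/n.$$

This bound holds for non-central $x$ as well, because the positive part is then zero. Averaging over $x$ proves part 1.

*Proof of Lemma 12.* Let $Z_d$ be the number of survivors at level $d$, so that $Z_0=\mu$ and $Z_w=Z(x)$.

Condition on $\varphi_1,\dots,\varphi_{d-1}$. Then $Z_d$ is a sum of $2Z_{d-1}$ pairwise independent indicators, each with mean $\theta/2$. Its conditional mean is $\theta Z_{d-1}$, and its conditional variance is at most $Z_{d-1}/2$. Therefore

$$\mathbb EZ_d=\mu\theta^d,\qquad \operatorname{Var}Z_d\le\theta^2\operatorname{Var}Z_{d-1}+\tfrac12\mu\theta^{d-1}.$$

Since $\theta\le1+1/w$, we get $\mathbb EZ_d\le3\mu$ and

$$\operatorname{Var}Z_d\le\frac\mu2\sum_{t=1}^d\theta^{2(d-t)+t-1}\le\frac{e^2}{2}w\mu\le4w\mu.$$

For central $x$ we also have $|\theta^w-1|\le2w|\theta-1|$. Hence

$$\mathbb E|Z_w/\mu-1|\le|\theta^w-1|+2\sqrt{w/\mu}\le2w|\theta-1|+1/n.$$

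For the second claim, the bounds above give $\mathbb EZ_d^2\le9\mu^2+4w\mu\le10\mu^2$. The map $\psi_d$ is independent of the set of survivors, so level $d$ has a collision with probability at most $\mathbb EZ_d^2/(2P)\le5/n^2$. Summing over the $w+1\le n/5$ levels gives $1/n$. ∎

*Proof of Lemma 13.* Fix an address $a$. The indices $\varphi_1(a|_1),\dots,\varphi_w(a|_w)$ are independent and uniform, because they come from independent maps. Thus $a\in L(x)$ with probability $(\theta/2)^w$. Conditioned on this event, the indices are independent uniform draws from a set of size $|x|\ge n/4$.

Call a draw *wasted* if it repeats an earlier value at a time when fewer than $w/2$ distinct values have appeared. Given the earlier draws, each draw is wasted with probability at most $(w/2)/(n/4)\le\frac18$.

If $|V_a|<w/2$, then more than $w/2$ draws are wasted. By a union bound over the set of wasted draws, this has probability at most $2^w8^{-w/2}=2^{-w/2}$. Summing over all $\mu2^w$ addresses, the conclusion fails with probability at most

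$$\mu\theta^w2^{-w/2}\le3n^3\cdot n^{-5}\le1/n.\qquad∎$$

*Proof of Lemma 14.* Let $A_{d,j}$ be the set of survivors $a$ at level $d$ with $\psi_d(a)=j$. We build monotone circuits for vectors $U_{d,j}$ with the following property:

$$\text{if no level before }d\text{ has a collision, then }U_{d,j}=\mathrm{rails}(A_{d,j})\text{ for all }j\in[P].\tag{4}$$

The sets $A_{0,j}$ do not depend on $x$, so we hardwire the vectors $U_{0,j}$.

For $d\ge1$, fix a slot $j$ and a coordinate $(r,z)$ of $U_{d,j}$. For a bit $\tau$ and an index $i\in[n]$, define the following predicate on nodes at level $d-1$:

$$H_{\tau,i}(a)=\mathbf 1\big[\varphi_d(a\tau)=i,\ \ \psi_d(a\tau)=j,\ \ (a\tau)_r=z\big].$$

It does not depend on $x$, and it has a circuit of size $n^{O(1)}$. Set

$$(U_{d,j})_{r,z}=\bigvee_{j'\in[P]}\ \bigvee_{\tau\in\{0,1\}}\ \bigvee_{i\in[n]}\Big(x_i\wedge\widehat{H_{\tau,i}}(U_{d-1,j'})\Big).$$

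Suppose no level before $d$ has a collision. By induction $U_{d-1,j'}=\mathrm{rails}(A_{d-1,j'})$, and each of these sets has at most one element. By (1), the right-hand side is 1 exactly when some survivor $a$ at level $d-1$ has a child $a\tau$ with

$$x_{\varphi_d(a\tau)}=1,\qquad\psi_d(a\tau)=j,\qquad(a\tau)_r=z.$$

This says that some element of $A_{d,j}$ has $r$-th bit $z$, which proves (4).

The final circuit is

$$\bigvee_{d=0}^{w}\ \bigvee_{j\in[P]}\mathrm{Two}(U_{d,j})\ \vee\ \bigvee_{j\in[P]}\widehat F(U_{w,j}).$$

If $\mathrm{Ov}(x)=1$, apply (4) to the first level $d$ with a collision. Some $\mathrm{Two}(U_{d,j})$ equals 1, so the circuit outputs 1 regardless of the values at later levels.

If $\mathrm{Ov}(x)=0$, then (4) applies at every level. Every $\mathrm{Two}(U_{d,j})$ equals 0, and by (1) the circuit outputs $\bigvee_{a\in L(x)}F(a)$.

The circuit therefore computes $f_F$ on every input. It is monotone, and it consists of $P$ copies of $\widehat F$ and $n^{O(1)}$ further wires. ∎
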